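# A minimax law for Gaussian expectations and the cost of improperness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $h\ge0$ be a Borel function on $\mathbb R^d$ with finite positive expectation under every nondegenerate Gaussian law. We estimate this expectation, under relative squared error, from $N$ Gaussian observations with unknown mean and covariance. Let $V/N$ be the supremum of the relative Cramér–Rao bound. For $N$ above an absolute constant, we prove that the minimax risk is $(1+O(N^{-1/3}))(1-e^{-V/N})$, uniformly in $d$ and $h$. The same law holds for continuous homogeneous $h$ in the centered real and centered proper complex models.

For the energy $|f|^2$ of a homogeneous holomorphic polynomial of degree $n$, the centered proper model has $V=n^2$. Without properness, $V\ge2n^2$, and its supremum over $f$ and $d$ is exactly $(\zeta_n^2-1)^2/2\sim8n^2$, where $\zeta_n$ is the largest zero of the Hermite polynomial of degree $n+2$. An example shows that the law fails when the covariance is known.

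## 1 Introduction and main results

Let $f$ be a nonzero homogeneous holomorphic polynomial of degree $n$. Schubr [1] determined the minimax relative squared risk for estimating $\mathbb E|f(X)|^2$ from $N$ centered proper complex Gaussian observations. It equals $1-a^2/b$, where $a=(N)^{\overline n}$ and $b=(N)^{\overline{2n}}$ are rising factorials. If $N\to\infty$ and $n^2/N\to\sigma$, this tends to $1-e^{-\sigma}$. That paper leaves unknown means and improper observations open.

We show that the exponential form of the risk and its freedom from the dimension persist for arbitrary nonnegative integrands. The constant $n^2$, its independence of $f$, and the extremality of rank one do not.

Write $F(\theta)=\mathbb E_\theta h(X)$ with $h\ge0$. We consider three models, each with unknown $A\succ0$.

- **(G)** $X\sim\mathcal N(\mu,A)$ on $\mathbb R^d$, with $\mu$ also unknown. The function $h$ is Borel, and $0<F(\theta)<\infty$ for every $\theta=(\mu,A)$.
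- **(R)** $X\sim\mathcal N(0,A)$ on $\mathbb R^d$. The function $h$ is continuous and nonzero, and for some $n>0$ it satisfies $h(\lambda x)=|\lambda|^{2n}h(x)$ for all real $\lambda$.
- **(C)** $X\sim\mathcal{CN}(0,A)$ is proper on $\mathbb C^d$. The function $h$ is as in (R), with $\lambda$ complex.

Complex Gaussians that need not be proper fall under (G) or (R), through $\mathbb C^d=\mathbb R^{2d}$.

Put $(\mathbb K,\alpha)=(\mathbb R,\frac12)$ in (G) and (R), and $(\mathbb K,\alpha)=(\mathbb C,1)$ in (C). Let $Z$ be standard Gaussian over $\mathbb K$, so that $\mathbb EZZ^*=I$. With $h_\theta(z)=h(\mu+A^{1/2}z)/F(\theta)$, define

$$m_\theta=\mathbb E[h_\theta(Z)Z],\qquad S_\theta=\mathbb E[h_\theta(Z)(ZZ^*-I)],$$

$$v(\theta)=|m_\theta|^2+\alpha\|S_\theta\|_F^2,\qquad V=\sup_\theta v(\theta)\in[0,\infty].\tag{1}$$

In the centered models $h$ is even, so $m_\theta=0$. The number $v(\theta)$ is the squared norm of the projection of $h_\theta$ onto the space of scores. Thus $v(\theta)/N$ is the Cramér–Rao bound for relative variance. The minimax risk is

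$$R_N=\inf_D\sup_\theta\mathbb E_\theta\left(\frac{D}{F(\theta)}-1\right)^2,$$

where $D$ ranges over all measurable, possibly randomized, decisions based on independent observations $X_1,\dots,X_N$. The letters $C,C_1,N_0,N_1$ denote absolute constants, and $C$ may change between lines.

**Theorem 1.1** (Minimax law)**.** *In each of the models (G), (R) and (C), for every $d$, every $h$ allowed by the model, and every $N\ge N_0$,*

$$(1-CN^{-1/3})\,(1-e^{-V/N})\;\le\;R_N\;\le\;(1+CN^{-1/2})\,(1-e^{-V/N}).\tag{2}$$

In (G), neither smoothness of $h$ nor any relation between $d$ and $N$ is required.

We use a subscript on $V$ to indicate the model. Let $\zeta_n$ be the largest zero of the monic Hermite polynomial $\mathrm{He}_{n+2}$ for the standard normal weight. Then $\zeta_n^2\sim4n$ [11, §6.32].

**Theorem 1.2** (Sharp energy constants)**.** *Let $n\ge1$. In (i) and (ii), $h=|f|^2$ for a nonzero homogeneous holomorphic polynomial $f$ of degree $n$ on $\mathbb C^d$.*

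*(i) We have $V_{\mathrm C}=n^2$ and*

$$2n^2\le V_{\mathrm R}\le\tfrac12(\zeta_n^2-1)^2.\tag{3}$$

*The lower value is attained by $f=z_1^n$. The upper value is the supremum over $d$ and $f$.*

*(ii) We have $V_{\mathrm G}\le\frac12(\zeta_n^4+1)$. For $f=z_1\cdots z_n$, we have $V_{\mathrm G}\ge\frac12(\zeta_n^2-1)^2$.*

*(iii) Every nonzero nonnegative polynomial $h$ of degree at most $2n$, in any number of real variables, has $V_{\mathrm G}\le8n^2+Cn^{3/2}$.*

Consequently, if $N\to\infty$ and $n^2/N\to\sigma>0$, dropping properness raises the worst minimax risk from $1-e^{-\sigma}$ to $1-e^{-8\sigma}$. Allowing an unknown mean and arbitrary nonnegative polynomials of degree $2n$ does not raise this limit further.

The upper bound in (2) uses the definition of $V$ at randomly perturbed parameters. In (G), this turns a bound on two Hermite levels of $h$ into control of all levels. The lower bound follows a chain of Gaussian laws in the direction of the efficient score.

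### 1.1 Relation to earlier work

The closest work is [1], from which we take the loss and the strategy of shrinking an unbiased statistic. Our statistic is the classical Rao–Blackwell estimator of Kolmogorov [2] and Ghurye and Olkin [3]. Klartag and Regev [4] proved concentration for the related operation of sampling a set by a random subspace. They use hypercontractivity and descend one dimension at a time. Lemma 2.3 also proceeds through successive dimensions, but starts from the hypothesis (1).

Koltchinskii and Zhilova [5] construct efficient estimators of general $C^s$ functionals of $(\mu,A)$. They assume a spectrum bounded above and below, $d\le N^\gamma$ with $\gamma<1$, and $s>1/(1-\gamma)$. They also show that arbitrarily smooth functionals can lack consistent estimators when $d\asymp N$. Theorem 1.1 removes such restrictions for functionals that are expectations.

Donoho and Liu [6] and Polyanskiy and Wu [7] determine the risk of linear functionals over *convex* families, up to constant factors, by a modulus of continuity. The Gaussian family is not convex, and (2) includes the sharp constant.

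Lemma 3.1 combines the finite-difference bounds of Chapman and Robbins [8] and Bobrovsky and Zakai [9] with the bias argument of Hodges and Lehmann [10]. Hermite calculus, Gaussian quadrature and the extremal property of the largest zero are classical [11, 12]. The sign prior in Section 5 is standard in signal detection [13].

## 2 A uniform second-moment bound

Define

$$U_N=\mathbb E_w\,h\Big(\sum_{s=1}^Nw_sX_s\Big).\tag{4}$$

In (G), $w$ is uniform on the sphere $\{w\in\mathbb R^N:\sum_sw_s=1,\ |w|=1\}$. In (R) and (C), it is uniform on the unit sphere of $\mathbb K^N$. For each fixed $w$, the sum has the law of $X$. Hence $\mathbb E_\theta U_N=F(\theta)$.

Assume in this section that $V<\infty$, and fix $\theta$. An affine change of variables, linear in the centered models, and a rescaling of $h$ preserve $V$. We may therefore take $\theta=(0,I)$ and $F(\theta)=1$. With $Z'$ an independent copy of $Z$, put

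$$\Phi(s)=\mathbb E\big[h(Z)\,h(sZ+\sqrt{1-s^2}\,Z')\big],\qquad L_N=\mathbb EU_N^2.$$

For independent copies $w,w'$, we have $L_N=\mathbb E\Phi(\langle w,w'\rangle)$ in (G), and $L_N=\mathbb E\Phi(|\langle w,w'\rangle|)$ in (R) and (C).

**Lemma 2.1** (A two-sided differential inequality)**.** *In (G), the function $\Phi$ is analytic on $(-1,1)$, and on this interval*

$$(1-|s|)\,|\Phi'(s)|+\tfrac12(1-|s|)^2|\Phi''(s)|\le V\Phi(s).\tag{5}$$

*Moreover, $\Phi(s)\le2(1-|s|)^{-\kappa}$, where $\kappa=\sqrt{2V}$.*

*Proof.* For $0<s<1$, let $H_s(y)=F(\sqrt s\,y,(1-s)I)$. Write $m(y)$ and $S(y)$ for the quantities in (1) at this parameter. Differentiating the Gaussian density gives

$$\nabla H_s=\sqrt{\frac{s}{1-s}}\,H_s\,m,\qquad\nabla^2H_s=\frac{s}{1-s}\,H_s\,S.\tag{6}$$

Thus $\log H_s$ is Lipschitz, and $H_s$ and its first two derivatives are square integrable for the standard Gaussian measure.

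The Hermite coefficients of $h$ exist because $h$ is integrable against every Gaussian density. Let $c_k$ be the sum of the squares of its orthonormal coefficients of degree $k$. The coefficients of $H_s$ in degree $k$ are those of $h$ multiplied by $s^{k/2}$. For $\sigma=\pm1$, it follows that

$$\Phi(\sigma s)=\mathbb E[H_s(Z)H_s(\sigma Z)]=\sum_kc_k(\sigma s)^k,$$

and the series converges. Parseval's identity for the derivatives gives

$$\mathbb E\langle\nabla H_s(Z),(\nabla H_s)(\sigma Z)\rangle=s\Phi'(\sigma s),\qquad
\mathbb E\langle\nabla^2H_s(Z),(\nabla^2H_s)(\sigma Z)\rangle=s^2\Phi''(\sigma s).$$

Substitute (6). The left side of (5), evaluated at $\sigma s$, is then at most

$$\mathbb E\Big[H_s(Z)H_s(\sigma Z)\big(|m(Z)||m(\sigma Z)|+\tfrac12\|S(Z)\|_F\|S(\sigma Z)\|_F\big)\Big].$$

By Cauchy–Schwarz, the inner parenthesis is at most $V$. This proves (5), with $s=0$ following by continuity.

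Let $E(s)=(\Phi(s)+\Phi(-s))/2$ and $c(s)=(1-s)^{-\kappa}$. On $[0,1)$ we have

$$E''\le\kappa^2(1-s)^{-2}E,\qquad c''\ge\kappa^2(1-s)^{-2}c.$$

Hence $E'c-Ec'$ is nonincreasing. Its initial value is $-\kappa\le0$, so $E/c$ is nonincreasing and $E\le c$. Finally, $\Phi\ge0$ gives $\Phi(\pm s)\le2E(s)$. □

**Lemma 2.2** (Linear images)**.** *Suppose that $h$ is continuous and has polynomial growth. Let $Y$ be any $d\times M$ matrix over $\mathbb K$, and let $\mu=0$ in the centered models. Unless it vanishes identically, the function $z\mapsto h(\mu+Yz)$ satisfies $v(0,I)\le V$, where $V$ is the constant of $h$.*

*Proof.* If $Y$ has full row rank, write $Y=A^{1/2}Q$ with $QQ^*=I$. The quantities in (1) for the new function are $Q^*m_\theta$ and $Q^*S_\theta Q$, where $\theta=(\mu,A)$. Their norms are unchanged. In general, apply this case to the matrix $[Y,\eta I]$, discard the added coordinates, and let $\eta\downarrow0$ by dominated convergence. □

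**Lemma 2.3** (Recursion in the sample size)**.** *In (R) and (C), put $k=n/\alpha$. Then $L_M\to1$ as $M\to\infty$, and for $M\ge2$,*

$$L_{M+1/\alpha}\ge\left(1-\frac{MV/\alpha-k^2}{(M-1)(M+k)^2}\right)L_M.\tag{7}$$

*Proof.* The variable $r=|\langle w,w'\rangle|^2$ has law $\mathrm{Beta}(\alpha,\alpha(M-1))$. Here $\Phi$ is bounded and continuous, with $\Phi(0)=1$, so $L_M\to1$.

Let $\mathbf X$ be the $d\times M$ data matrix, and put $T=\mathbb E_w[h(\mathbf Xw)ww^*]$. Weighting the beta density by $1-r$ replaces $M$ by $M+1/\alpha$. Therefore

$$\mathbb E\|T\|_F^2=\mathbb E[r\Phi(\sqrt r)]=L_M-(1-1/M)L_{M+1/\alpha}.\tag{8}$$

For standard $Z\in\mathbb K^M$, we have $\mathbb E|Z|^{2n+2}/\mathbb E|Z|^{2n}=M+k$. If $U_M>0$, polar coordinates show that the matrix $S$ of the function $z\mapsto h(\mathbf Xz)$ equals $(M+k)T/U_M-I$. Its trace is $k$. Lemma 2.2 now gives

$$\|T\|_F^2\le\frac{M+2k+V/\alpha}{(M+k)^2}\,U_M^2.$$

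This also holds when $U_M=0$, since then $T=0$. Insert it into (8) and rearrange. □

**Proposition 2.4** (Uniform second moment)**.** *In each model, if $N\ge N_1$ and $\tau=V/N\le\log N$, then for every $\theta$,*

$$\frac{\mathbb E_\theta U_N^2}{F(\theta)^2}\le e^\tau+CN^{-1/2}\tau e^{3\tau/2}.\tag{9}$$

*Proof.* In (R) and (C), the fraction subtracted in (7) is at most $V/(\alpha M(M-1))$. The sum of $1/(M(M-1))$ over $M=N,N+1/\alpha,\dots$ is at most $\alpha/(N-2)$. Iterating (7) gives

$$\log L_N\le\Big(1-\frac{2V}{N(N-1)}\Big)^{-1}\frac{V}{N-2}\le\tau\Big(1+\frac{C\log N}{N}\Big),$$

which implies (9).

In (G), we have $\langle w,w'\rangle=1/N+(1-1/N)\xi$, where $\xi$ is a coordinate of a uniform point on $S^{N-2}$. Its density is proportional to $(1-x^2)^{(N-4)/2}$, with normalizing factor at most $\sqrt N$. Integration by parts gives

$$\mathbb E[\xi g(\xi)]=\frac{\mathbb E[(1-\xi^2)g'(\xi)]}{N-2}$$

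for smooth $g$ on $[-1,1]$. For $0\le t<1$, set

$$\rho_t=t/N+\sqrt t\,(1-1/N)\xi,\qquad\psi(t)=\mathbb E\Phi(\rho_t).$$

Since $|\rho_t|\le\sqrt t$, we may differentiate on $(0,1)$:

$$\psi'(t)=\frac1N\mathbb E\Phi'(\rho_t)+\frac{(1-1/N)^2}{2(N-2)}\mathbb E[(1-\xi^2)\Phi''(\rho_t)].$$

Using (5) and $(N-1)^2/(N(N-2))\le e^{1/N}$, we obtain

$$\psi'(t)\le\tau\,\mathbb E\big[\Phi(\rho_t)\,e^{1/N}(1-|\rho_t|)^{-2}\big].$$

Put $\ell=-\log[(1-1/N)(1-|\xi|)]\ge1/N$. Then $|\rho_t|\le\sqrt t(1-e^{-\ell})$, so convexity gives $-\log(1-|\rho_t|)\le\sqrt t\,\ell$. Also $e^{3\ell}-1\le3\ell e^{3\ell}$ and $\ell\le e^\ell(1/N+|\xi|)$. Together with the last assertion of Lemma 2.1, these imply

$$\psi'(t)\le\tau\psi(t)+6\tau\,\mathbb E\big[(1/N+|\xi|)e^{\beta\ell}\big],\qquad\beta=\kappa\sqrt t+4.\tag{10}$$

Since $\kappa\le\sqrt{2N\log N}$, for $N\ge N_1$ we have $(1-1/N)^{-\beta}\le2$ and $(N-4)/2-\beta\ge2N/5$. Write $(1-x)^{-\beta}=(1+x)^\beta(1-x^2)^{-\beta}$. The expectation in (10) is then at most

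$$4\sqrt N\int_0^1(1/N+x)\,e^{\beta x-2Nx^2/5}\,dx\le CN^{-1/2}e^{3\tau t/2},$$

where we used $\beta x\le4+Nx^2/3+3\tau t/2$.

It follows that $(e^{-\tau t}\psi)'\le CN^{-1/2}\tau e^{\tau t/2}$. Integrate from $\psi(0)=1$. Fatou's lemma as $t\uparrow1$ gives (9). □

## 3 Sharp minimaxity

### 3.1 Upper bound by shrinkage

If $\tau=V/N\le\log N$, take $D=e^{-\tau}U_N$. By unbiasedness and (9), its risk is at most

$$1-2e^{-\tau}+e^{-2\tau}\big(e^\tau+CN^{-1/2}\tau e^{3\tau/2}\big)=1-e^{-\tau}+CN^{-1/2}\tau e^{-\tau/2}.$$

Since $\tau e^{-\tau/2}\le1-e^{-\tau}$, this is the upper bound in (2). If $\tau>\log N$, the decision $D=0$ has risk $1\le(1+2/N)(1-e^{-\tau})$.

### 3.2 A lower bound along a finite chain

**Lemma 3.1** (Chain inequality)**.** *Let $J\ge1$ be an integer and $\gamma>1$. Let $Q_0,\dots,Q_{2J}$ be mutually absolutely continuous laws, and let $F_0,\dots,F_{2J}>0$. Put $\Lambda_j=dQ_{j+1}/dQ_j$, and suppose that*

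$$F_{j+1}\ge\gamma F_j,\qquad\mathbb E_j\Lambda_j^2\le\gamma\qquad(0\le j<2J).$$

*Then every decision satisfies*

$$\max_j\mathbb E_j(D/F_j-1)^2\ge\Big(1-\frac1\gamma\Big)\Big(1-\frac{27}{J^2\log\gamma}\Big).$$

*Proof.* Independent randomization may be included in the laws $Q_j$. We may assume that $D\ge0$ and that the maximum, denoted by $R$, is finite. Put

$$\epsilon=1-1/\gamma,\qquad\omega_j=\min(j,2J-j)^2,\qquad\Psi_j=\omega_{j+1}\Lambda_j/\gamma-\omega_j,$$

and let $\Sigma=\sum_j\omega_j\ge2J^3/3$. With $\beta_j=\mathbb E_jD/F_j\ge0$,

$$\mathbb E_j[(D/F_j-1)\Psi_j]\ge\omega_{j+1}\beta_{j+1}-\omega_j\beta_j+\omega_j-\omega_{j+1}/\gamma.$$

The terms involving $\beta_j$ telescope to zero. Cauchy–Schwarz therefore gives

$$\sqrt R\sum_{j<2J}(\mathbb E_j\Psi_j^2)^{1/2}\ge\epsilon\Sigma.\tag{11}$$

On the other hand,

$$\mathbb E_j\Psi_j^2\le\epsilon\omega_j^2+(\omega_{j+1}-\omega_j)^2/\gamma.$$

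For $1\le j<2J$, we have $(\omega_{j+1}-\omega_j)^2\le9\omega_j$. Hence

$$(\mathbb E_j\Psi_j^2)^{1/2}\le\sqrt\epsilon\Big(\omega_j+\frac9{2(\gamma-1)}\Big).$$

The term with $j=0$ is at most $\sqrt\epsilon/\sqrt{\gamma-1}$. Both $\gamma-1$ and $\sqrt{\gamma-1}$ are at least $\log\gamma$, so the sum in (11) is at most $\sqrt\epsilon(\Sigma+9J/\log\gamma)$. The claim follows from $(1+x)^{-2}\ge1-2x$. □

*Completion of Theorem 1.1.* The lower bound is trivial if $V=0$. Otherwise choose $\lambda>0$ with

$$\tfrac12\min(1,V)\le\lambda^2<\min(V,N\log N),$$

and choose $\theta_0$ with $v(\theta_0)\ge\lambda^2$. Normalize so that $\theta_0=(0,I)$ and $F(\theta_0)=1$. Let

$$q(z)=v(\theta_0)^{-1/2}\big(\operatorname{Re}\langle m_{\theta_0},z\rangle+\alpha(z^*S_{\theta_0}z-\operatorname{tr}S_{\theta_0})\big).$$

Then $\mathbb Eq=0$, $\mathbb Eq^2=1$ and $\mathbb E[hq]=\sqrt{v(\theta_0)}$.

In suitable standard real Gaussian coordinates,

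$$q=\sum_i\big(b_iy_i+\tfrac12c_i(y_i^2-1)\big),\qquad\sum_i(b_i^2+c_i^2/2)=1.$$

In particular $|c_i|\le\sqrt2$. For $|t|<1/\sqrt2$, tilting by $e^{tq}$ gives a Gaussian law $P_t$ that belongs to the model. Its logarithmic normalizer is

$$K(t)=\sum_i\Big[\frac{t^2b_i^2}{2(1-tc_i)}-\frac12\log(1-tc_i)-\frac{tc_i}2\Big].$$

We have $K''(0)=1$, and the derivatives of orders two to four are bounded by an absolute constant on $[0,1/2]$.

Let $F_t$ be the expectation of $h$ under $P_t$, and put $\phi(t)=\log F_t$. Then $\phi'(0)\ge\lambda$. We claim that

$$\phi''(t)\ge-C\min(1,\sqrt V)\qquad(0\le t\le1/2).\tag{12}$$

The function $\phi+K=\log\mathbb E[he^{tq}]$ is convex, so $\phi''\ge-K''\ge-C$. If $V\le1$, apply Proposition 2.4 at the fixed sample size $N_1$. It gives $\operatorname{Var}_tU_{N_1}\le CVF_t^2$. With $B=\sum_{s\le N_1}(q(X_s)-K'(t))$, differentiation of $F_t=\mathbb E_tU_{N_1}$ yields

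$$F_t'=\operatorname{Cov}_t(U_{N_1},B),\qquad F_t''=\operatorname{Cov}_t(U_{N_1},B^2).$$

The fourth moment of $B$ is bounded, by the bounds on $K$. Thus $|F_t'|+|F_t''|\le C\sqrt VF_t$, which proves (12).

Set $T=N^{-1/3}$. By (12) and the choice of $\lambda$, on $[0,T]$ we have

$$\phi'\ge\lambda(1-C_1T),\qquad K''\le1+C_1T.$$

For $N\ge N_0$, define

$$\delta=\frac{\lambda(1-C_1T)}{N(1+C_1T)},\qquad\log\gamma=N\delta^2(1+C_1T),\qquad J=\Big\lfloor\frac T{4\delta}\Big\rfloor.$$

Since $\delta\le\sqrt{\log N/N}$, we may assume that $J\ge T/(8\delta)$ and $(2J+1)\delta\le T$.

Apply Lemma 3.1 with $Q_j=P_{j\delta}^{\otimes N}$ and targets $F_{j\delta}$. Consecutive targets have ratio at least $\exp(\lambda\delta(1-C_1T))=\gamma$. With $t=j\delta$,

$$\mathbb E_j\Lambda_j^2=\exp\big(N[K(t+2\delta)-2K(t+\delta)+K(t)]\big)\le\gamma.$$

Moreover, $J^2\log\gamma\ge N^{1/3}/64$ and $\log\gamma\ge(1-3C_1T)\lambda^2/N$. Concavity of $x\mapsto1-e^{-x}$ now gives

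$$R_N\ge(1-CN^{-1/3})(1-e^{-\lambda^2/N}).$$

Let $\lambda^2\uparrow\min(V,N\log N)$. The truncation at $N\log N$ costs at most a factor $1-1/N$. □

## 4 Polynomial energies

### 4.1 The Hermite constant

Write $\zeta=\zeta_n$, and let $\xi$ now denote a standard real Gaussian.

*Proof of Theorem 1.2(i) and (ii).* We begin with the lower bound $V\ge n^2/\alpha$ in the centered models. Choose a unit vector $u$ with $h(u)>0$, and put $A_t=tuu^*+(I-uu^*)$. As $t\to\infty$, the ratio $F(A_t)/t^n$ has a positive finite limit. Also

$$t\frac{d}{dt}\log F(A_t)=\alpha\,u^*S_{A_t}u.$$

Hence $\sup_t\|S_{A_t}\|_F\ge n/\alpha$, as required.

Homogeneity gives $\operatorname{tr}S_\theta=n/\alpha$. Thus $V=n^2/\alpha$ whenever every $S_\theta$ is positive semidefinite. In (C), Gaussian integration by parts identifies $S_\theta$ with a Gram matrix of complex derivatives, so $V_{\mathrm C}=n^2$. In (R), it gives $S_\theta=\mathbb E\nabla^2h_\theta$. The function $|z_1|^{2n}$ is convex, so it has $V_{\mathrm R}=2n^2$.

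For the upper bounds, let $g$ be any complex polynomial of degree at most $n$ in standard real Gaussian variables, with $\mathbb E|g|^2=1$. Every $h_\theta$ under consideration has the form $|g|^2$. Decompose $g=\sum_{k\le n}g_k$ into Hermite levels, and put $p_k=\|g_k\|_2$. Multiplication by $x_i$ is $\partial_i+\partial_i^*$, and $[\partial_i,\partial_j^*]=\delta_{ij}$. Therefore

$$m_i=2\operatorname{Re}\sum_k\langle g_{k-1},\partial_ig_k\rangle,\qquad
S_{ij}=2\operatorname{Re}\sum_k\big(\langle\partial_ig_k,\partial_jg_k\rangle+\langle g_{k-2},\partial_i\partial_jg_k\rangle\big).$$

We have $\sum_i\|\partial_ig_k\|_2^2=kp_k^2$ and $\sum_{i,j}\|\partial_i\partial_jg_k\|_2^2=k(k-1)p_k^2$. With $P=\sum_kp_k\mathrm{He}_k/\sqrt{k!}$, Cauchy–Schwarz gives

$$|m|\le2\sum_k\sqrt k\,p_{k-1}p_k=\mathbb E[\xi P(\xi)^2],$$

$$\|S\|_F\le2\sum_k\big(kp_k^2+\sqrt{k(k-1)}\,p_{k-2}p_k\big)=\mathbb E[(\xi^2-1)P(\xi)^2].$$

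Gaussian quadrature at the zeros of $\mathrm{He}_{n+2}$ has positive weights and is exact through degree $2n+3$ [11, §3.4]. Since $\mathbb EP(\xi)^2=1$, it follows that

$$|m|\le\zeta,\qquad\|S\|_F\le\zeta^2-1.\tag{13}$$

This proves both upper bounds.

For sharpness, take

$$P_*(x)=\frac{\mathrm{He}_{n+2}(x)}{x^2-\zeta^2}=\prod_{j=1}^n(x-r_j).$$

Its zeros are real and symmetric about the origin. Orthogonality gives $\mathbb E[\mathrm{He}_{n+2}(\xi)P_*(\xi)]=0$, that is,

$$\frac{\mathbb E[(\xi^2-1)P_*(\xi)^2]}{\mathbb EP_*(\xi)^2}=\zeta^2-1.\tag{14}$$

The product $z_1\cdots z_n$ becomes $P_*(x)$ under the substitution $z_j=x-r_j$, with $x$ real. Lemma 2.2 and (14) complete the proof of (ii).

In the centered model, let $e\in\{0,1\}$ be the parity of $n$, and define

$$f_M(z_0,\dots,z_M)=z_0^e\prod_{r_j>0}\Big(z_0^2-\frac{r_j^2}M\sum_{i=1}^Mz_i^2\Big).$$

This polynomial is homogeneous and holomorphic of degree $n$. When the $z_i$ are independent standard real Gaussians, $f_M\to P_*(z_0)$ in every $L^p$ with $p<\infty$. By (14), the entry $S_{00}$ tends to $\zeta^2-1$. Lemma 2.2 gives $\liminf_MV_{\mathrm R}(|f_M|^2)\ge\frac12(\zeta^2-1)^2$. □

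### 4.2 All nonnegative polynomials

*Proof of Theorem 1.2(iii).* Normalize so that $\theta=(0,I)$ and $\mathbb Eh=1$. The conditional expectation of $h$ given one unit linear form is a nonnegative univariate polynomial of degree at most $2n$. It therefore has the form $|g|^2$, and (13) gives $|m|\le\zeta$.

Let $r=\lceil\sqrt n\,\rceil$, adding unused variables if $d<r$. Let $\Pi$ project onto eigenvectors belonging to the $r$ largest eigenvalues of $I+S\succeq0$.

The conditional expectation of $h$ given $t=|\Pi Z|^2$ is a polynomial of degree at most $n$ that is nonnegative for $t\ge0$. It is a sum of terms $p(t)^2$ and $tp(t)^2$, each of degree at most $n$ [11, §1.21]. Hence it is a sum of squares of polynomials $g$ of degree at most $n$ in $y=\Pi Z$. For each such $g$, the identity $y_i=\partial_i+\partial_i^*$ gives

$$\mathbb E[|y|^2g^2]\le(\sqrt n+\sqrt{n+r})^2\,\mathbb Eg^2.$$

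Therefore $\operatorname{tr}\Pi(I+S)\le4n+2r$. The matrices $S_1=\Pi S$ and $S_2=S-S_1$ thus satisfy

$$\|S_1\|_F\le4n+C\sqrt n,\qquad\|S_2\|_{\mathrm{op}}\le5\sqrt n.$$

Gaussian hypercontractivity gives $\|h\|_4\le3^n\|h\|_2$ [12, Chapter 5]. Hölder's inequality then gives $\|h\|_2\le9^n$, so $\mathbb E[h\log h]\le\log\mathbb Eh^2\le Cn$.

Take $q=Z^{\mathsf T}S_2Z-\operatorname{tr}S_2$ and $s=1/(20\sqrt n)$. Since $s\|S_2\|_{\mathrm{op}}\le1/4$, we have $\log\mathbb Ee^{sq}\le2s^2\|S_2\|_F^2$. The entropy inequality yields

$$s\|S_2\|_F^2=s\,\mathbb E[hq]\le\mathbb E[h\log h]+\log\mathbb Ee^{sq}\le Cn+2s^2\|S_2\|_F^2.$$

Thus $\|S_2\|_F^2\le Cn^{3/2}$, and $v=|m|^2+\frac12\|S_1\|_F^2+\frac12\|S_2\|_F^2\le8n^2+Cn^{3/2}$. □

### 4.3 Proper observations with unknown mean

An unknown mean alone does not change the leading constant of [1] as $n\to\infty$.

**Proposition 4.1.** *Let $f$ be a nonzero holomorphic polynomial of degree at most $n$. For $N\ge2$ observations from $\mathcal{CN}(\mu,A)$, with both parameters unknown, the minimax relative squared risk for $\mathbb E|f(X)|^2$ is at most $1-e^{-(n^2+2n)/N}$.*

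*Proof.* Use (4) with $w$ uniform on $\{w\in\mathbb C^N:\sum_sw_s=1,\ |w|=1\}$. Normalize so that the law is standard and $\mathbb E|f|^2=1$. With $\rho=\langle w,w'\rangle$, the Wick expansion gives

$$\mathbb EU_N^2=\sum_{j,k}\frac{\mathbb E[\rho^j\bar\rho^k]}{j!\,k!}\big\|\mathbb E[\partial^jf\otimes\overline{\partial^kf}]\big\|^2.$$

Here $\partial^jf$ is the full derivative tensor, and $\mathbb E\|\partial^jf\|^2\le n^j$. Each squared norm in the sum is therefore at most $n^{j+k}$.

Now $\rho=1/N+(1-1/N)\eta$, where $\eta$ is a coordinate of a uniform unit vector in $\mathbb C^{N-1}$. Circular symmetry gives $\mathbb E[\rho^j\bar\rho^k]\ge0$. Also $\mathbb Ee^{t\operatorname{Re}\eta}\le e^{t^2/(4(N-1))}$. Hence

$$\mathbb EU_N^2\le\mathbb Ee^{2n\operatorname{Re}\rho}\le e^{(n^2+2n)/N}.$$

The decision $e^{-(n^2+2n)/N}U_N$ has the stated risk bound. □

For homogeneous $f$ of degree $n$, the submodel (C) supplies the lower bound in (2) with $V=n^2$.

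## 5 Interpretation and limits

In (C) with $V=n^2$, the factor in (7) equals $M(M+2n)/(M+n)^2$. Iteration gives $L_N\le b/a^2$, so the recursion recovers the exact second-moment bound of [1].

Without properness, observations confined to a complex line reduce the problem to $f=z^n$, whose constant is $2n^2$. The supremum in (3) is asymptotically four times larger. For $n=2$ it is already $5+2\sqrt6>8$. Rank one therefore need not be least favorable.

For polynomial $h$, the risks of our decisions are continuous wherever $F>0$. Including singular covariances, as in [1], leaves all the risk bounds valid.

Theorem 1.1 also applies to ordinary squared error. Let $g$ be bounded and Borel, and let $\sigma^2(g)$ be the supremum over $(\mu,A)$ of the one-observation Cramér–Rao bound for $\mathbb E_\theta g$. Apply (2) to $h=1+\epsilon g$, divide by $\epsilon^2$, and let $\epsilon\downarrow0$. For $N\ge N_0$ this gives

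$$\inf_D\sup_\theta\mathbb E_\theta(D-\mathbb E_\theta g)^2=\big(1+O(N^{-1/3})\big)\frac{\sigma^2(g)}N,$$

uniformly in $d$ and $g$.

The law does not extend to all Gaussian submodels. Lemma 2.1 moves variance from the covariance into the mean, which is impossible when the covariance is fixed.

**Proposition 5.1** (Failure for known covariance)**.** *For every $N\ge1$ and $\eta>0$, there are a dimension $d$ and a smooth bounded $h>0$ with the following property. In the model $\mathcal N(\mu,I_d)$, the Cramér–Rao constant $\sup_\mu|\nabla\log F(\mu)|^2$ is at most $\eta$, but the minimax relative squared risk is at least $1-\eta$.*

*Proof.* Put $G=(|X|^2-d)/\sqrt{2d}$ and $h=\varphi(G)$. Here $\varphi$ is smooth, positive, independent of $d$, and constant outside some interval $[-B,B]$. The likelihood ratio of $\mathcal N(1,1)$ to $\mathcal N(0,1)$ is unbounded. We may therefore choose $\varphi$ so that $\mathbb E\varphi(\xi+1)/\mathbb E\varphi(\xi)$ is as large as desired.

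The function $F$ is radial, and $\nabla F=\sqrt{2/d}\,\mathbb E[\varphi'(G)X]$. Hence

$$|\nabla F(\mu)|\le\sqrt{2/d}\,\|\varphi'\|_\infty\big(1+|\mu|\,\mathbb P_\mu\{G\le B\}\big).$$

The variable $G$ has mean $|\mu|^2/\sqrt{2d}$ and variance $1+2|\mu|^2/d$. For large $d$ and $|\mu|\ge d^{1/3}$, Chebyshev's inequality gives $|\mu|\,\mathbb P_\mu\{G\le B\}\le C$. For smaller $|\mu|$, bound the probability by one. Since $F\ge\min\varphi>0$, we conclude that $\sup_\mu|\nabla\log F|\to0$ as $d\to\infty$.

Let $\mu$ be uniform on $\{\pm(2/d)^{1/4}\}^d$. These means share a target value $F_1$. With $F_0=F(0)$, the central limit theorem gives $F_1/F_0\to\mathbb E\varphi(\xi+1)/\mathbb E\varphi(\xi)$. If $Q$ is the resulting mixture law of the sample and $Q_0$ is its law at $\mu=0$, then

$$\int(dQ/dQ_0)^2\,dQ_0=\cosh\big(N\sqrt{2/d}\big)^d\le e^{N^2}.$$

A decision with maximal risk at most one has $\mathbb E_0D^2\le4F_0^2$. Thus $\mathbb E_Q|D|\le2e^{N^2/2}F_0$, and

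$$\mathbb E_Q(D/F_1-1)^2\ge1-4e^{N^2/2}F_0/F_1.$$

Choose $\varphi$ first and then $d$. □

We do not claim that the error exponents in (2) are optimal. The sharp risk for inhomogeneous integrands with known mean is not determined here, nor is $V_{\mathrm R}$ for $f=z_1\cdots z_n$. The results concern sample size and place no bound on the cost of computing $U_N$ or $V$.
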